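# Online distributed optimization with smooth strongly pseudoconvex local costs: the condition number sets the complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies online distributed optimization on a compact convex set when every local cost is strongly pseudoconvex and nothing is assumed about the sum, which may have many local minimizers. The local gradients are bounded, $L$-Lipschitz and $\beta$-strongly pseudomonotone, and $\kappa=L/\beta$. The agents observe exact function values, share a random seed, and relay messages over a $B$-strongly connected digraph. We give a gradient-free algorithm whose expected dynamic regret against the global minimizers is $O((1+\Theta_T)\ln^3T)$, where $\Theta_T$ is their path length and the costs are fixed in advance. Its work per round is $T^{O(\kappa)}$ times a polynomial of fixed degree in the dimension and the network parameters. An exponent growing linearly in $\kappa$ is necessary. For time-invariant costs with $s\ge3$ bounded derivatives and non-integer $\kappa>1$, we determine the exponent exactly. In the worst case over the dimension and the number of agents, global $\varepsilon$-minimization takes $\Theta(\varepsilon^{-\lceil\kappa\rceil/s})$ calls to a derivative oracle, as it does for an arbitrary smooth function of $\lceil\kappa\rceil$ variables.

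**Keywords** Multi-agent system · Online distributed optimization · Pseudoconvex optimization · Global optimization · Gradient-free method

## 1 Introduction

In distributed optimization, a network of agents minimizes a sum of local costs, each known to one agent. For convex costs, algorithms are available when the costs change over time [1] and when only function values can be observed [2].

Many costs in fractional programming and robust estimation are pseudoconvex but not convex. Lu, Jing and Wang [3] brought strong pseudoconvexity into online distributed optimization. Yan, Li, Lu and Xu [4] replaced gradients by a multi-point estimator and obtained dynamic regret $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$.

Both results require the *sum* of the local costs to be strongly pseudoconvex. No single agent can check this. Nor does it follow from the same property of the local costs, because pseudoconvexity is not preserved by addition.

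Without that assumption, the methods known to us give up either global optimality or polynomial complexity. The regrets in [5, 6] measure only stationarity, and the algorithm in [7] presupposes a global optimization oracle. Unstructured minimization of a function of $m$ variables with $s$ bounded derivatives takes $\Theta(\varepsilon^{-m/s})$ queries [8]. Sums of ratios admit approximation schemes when the number of terms is fixed [9], and are NP-hard to minimize in general [10].

We show that, for a fixed condition number, neither the dimension nor the number of agents has to enter the exponent.

- Theorem 1 gives dynamic regret linear in $\Theta_T$, up to logarithms, with work of order $T^{O(\kappa)}$ per round.
- Theorem 2 gives global minimization with work of order $\varepsilon^{-O(\kappa)}$. With $s\ge3$ bounded derivatives, $O(\varepsilon^{-(\lfloor\kappa\rfloor+1)/s})$ oracle calls suffice.
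- Theorem 3 shows that the first two exponents have the right order in $\kappa$, and that the last is exact for non-integer $\kappa$.
- Corollary 1 gives a single learner sublinear regret against the best fixed decision, in polynomial time for fixed $\kappa$.

Our assumption is incomparable with that of [3, 4], and our algorithm uses far more evaluations. By Theorem 3, this cannot be avoided when $\kappa$ is large.

The new ingredient is geometric. A strongly convex function has one supporting paraboloid at each point. We prove that a strongly pseudoconvex function has a one-parameter family of paraboloids that together play this role. The family is so thin that the relevant member can be described, without bias, by a constant number of bits on average. These inequalities can be added over the agents. As a result, gradient descent with $O(1)$ bits of advice per step reaches a global minimizer in $O(\kappa\ln(1/\varepsilon))$ steps, and all advice strings can be enumerated.

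The remaining tools are borrowed. Enumeration of advice appears in [11, 12], and our rounding is a single-term multilevel estimator [13]. Decisions are selected by fixed share [14] on a hierarchy of nets, as in algorithmic chaining [15]. Delays are handled by interleaving [16]. Placing a grid on a few nonconvex directions goes back at least to Vavasis [17].

Section 2 states the problem and the algorithm. Section 3 contains the main results, Section 4 an example, and Section 5 the conclusions. The technical lemmas are proved in the Appendix.

**Notations** The Euclidean norm and the induced operator norms are written $\|\cdot\|$. The closed ball is $\mathbb B(x,r)$, and $\Pi_X$ is the projection onto $X$. A set is $\delta$-*separated* if its pairwise distances exceed $\delta$. A $\delta$-*net* of a finite set is a maximal $\delta$-separated subset, so every point of the set is within $\delta$ of it. The letter $C$ denotes absolute constants that may change between occurrences.

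## 2 Problem formulation

### 2.1 Basic graph theory

The agents $\mathcal V=\{1,\dots,n\}$ communicate over digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. If $(j,i)\in\mathcal E(t)$, then agent $j$ can send a message to agent $i$ at the end of round $t$. Message size is not restricted.

**Assumption 1** For every $l\ge0$, the union of $\mathcal G(lB+1),\dots,\mathcal G((l+1)B)$ is strongly connected.

**Lemma 1** *Let $\tau=nB$. If the agents relay what they receive, a message created in round $t$ reaches every agent before round $t+\tau$.*

*Proof* Any $nB$ consecutive rounds contain $n-1$ complete windows of Assumption 1. Each window informs at least one new agent until all are informed. □

### 2.2 Online distributed optimization

The local costs $\psi_i^t$ are fixed in advance and unknown. The problem at time $t$ is

$$\min_{z\in\Omega}\ \psi^t(z)=\sum_{i=1}^n\psi_i^t(z),\tag{1}$$

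and we write $F^t=\psi^t/n$. In round $t$, agent $i$ first commits to $z_i(t)\in\Omega$. It then evaluates $\psi_i^t$ exactly at up to $Q$ adaptively chosen points, and finally communicates. The evaluation points may be far from the decision and are not charged in the regret.

**Assumption 2** The set $\Omega\subset\mathbb R^m$ is nonempty, compact and convex, with diameter at most $D$.

**Assumption 3** Every *local* cost $f=\psi_i^t$ satisfies, for all $p,u\in\Omega$,

$$\langle\nabla f(p),u-p\rangle\ge0\ \Longrightarrow\ \langle\nabla f(u),u-p\rangle\ge\beta\|u-p\|^2 .$$

**Assumption 4** Every local cost has an $L$-Lipschitz gradient on $\Omega+\mathbb B(0,\mu_0)$, where $\mu_0>0$. This gradient has norm at most $G$ on $\Omega$.

We take $L\ge\beta>0$ and put $\kappa=L/\beta$ and $\Gamma=1+G/(LD)$. The agents know $\Omega$, $n$, $B$ and these constants, and they share a random seed. As an example, the robust loss $\ln(1+\|z-a\|^2)$ with $a\in\Omega$ satisfies the assumptions with $\kappa=1+D^2$ in every dimension.

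Integrating Assumption 3 along a segment gives strong pseudoconvexity [18]:

$$\langle\nabla f(p),u-p\rangle\ge0\ \Longrightarrow\ f(u)\ge f(p)+\tfrac\beta2\|u-p\|^2.\tag{2}$$

In particular, if $u\ne p$ and $f(u)\le f(p)$, then $\langle\nabla f(p),u-p\rangle<0$. Hence $f$ has convex sublevel sets in $\Omega$, and a unique minimizer on each nonempty compact convex subset of $\Omega$.

Fix any global minimizers $z^*(t)$ of (1). As in [3, 4], the dynamic regret and the path length are

$$\mathcal R_i^d(T)=\sum_{t=1}^T\big(\psi^t(z_i(t))-\psi^t(z^*(t))\big),\qquad \Theta_T=\sum_{t=1}^{T-1}\|z^*(t+1)-z^*(t)\|.\tag{3}$$

### 2.3 Online distributed gradient-free algorithm

Fix $z_0\in\Omega$ and an integer accuracy parameter $H\ge3$. Set

$$\lambda=\frac1{100\kappa},\quad S=\Big\lceil\frac{\ln H}\lambda\Big\rceil,\quad r_j=D(1-\lambda)^j,\quad \delta_j^2=\frac{\lambda r_j^2}{11},\quad \zeta=\frac{\lambda r_S^2}{15D}.\tag{4}$$

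Then $D/(2H^2)\le r_S\le D/H$. Let $\mathbf e_l$ be the coordinate vectors and $\mu=\min\{\mu_0,\zeta/(4\kappa\sqrt m)\}$. The gradient of a local cost $f$ is estimated from $m+1$ values:

$$\hat g_f(x)=\sum_{l=1}^m\frac{f(x+\mu \mathbf e_l)-f(x)}{\mu}\,\mathbf e_l,\qquad \|\hat g_f(x)-\nabla f(x)\|\le\frac{L\mu\sqrt m}2\le\frac{\beta\zeta}8.\tag{5}$$

**Local corrections.** Given $f$ and $x\in\Omega$, let $y=x+\hat g_f(x)/(3L)$ and $\rho_0=\operatorname{dist}(y,\Omega)^2$. Consider the auxiliary problems

$$p(\rho)=\arg\min\{f(z):z\in\Omega,\ \|z-y\|^2\le\rho\},\qquad\rho\ge\rho_0.\tag{6}$$

For every integer $0\le l\le(2D\sqrt{\rho_0}+D^2)/\zeta^2$, approximate $p(\rho_0+l\zeta^2)$ by $\lceil4\kappa^2\ln(2D/\zeta)\rceil$ projected gradient steps. These steps start at $\Pi_\Omega(y)$ and use the estimator (5) with step size $\beta/L^2$. Take a $4\zeta$-net of the resulting points and subtract $x$ from each of its elements. Call this set $V_f(x)$.

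**Rounding.** Given $\delta>0$, fix a $2^{-l}\delta$-net of $V_f(x)$ for each $l\ge0$. Let $\pi_l(v)$ be a nearest point to $v$ in that net. For an integer $J\ge1$, round $v\in V_f(x)$ to

$$w=\pi_0(v)+2^J\big(\pi_J(v)-\pi_{J-1}(v)\big).\tag{7}$$

Let $W_f(x;\delta,J)$ be the set of distinct vectors obtained in this way.

**Search tree.** A node is a point with a counter, and the root is $(z_0,0)$. Stage $j=0,\dots,S-1$ uses the current local costs $f_1,\dots,f_n$. Independently draw a uniform agent $I$ and an integer $J\ge1$ with $\mathbb P(J=l)=2^{-l}$. Write $\bar g=\frac1n\sum_i\hat g_{f_i}$. Each node $(x,c)$ at depth $j$ receives the children

$$\Big(\Pi_\Omega\Big(x-\frac{\bar g(x)}{6L}+\frac w2\Big),\ \ c+J+\frac{\|w\|^2}{\delta_j^2}\Big),\qquad w\in W_{f_I}(x;\delta_j,J).\tag{8}$$

Children whose counter exceeds $800S$ are discarded.

**Decisions.** Suppose for now that messages arrive at once. The algorithm restarts every $H$ rounds, and we call each such period an epoch. Let $K=\lceil\log_2H\rceil$. In every round, $K$ independent trees are started, and every unfinished tree advances by one stage. The *pool* consists of $z_0$ and the points of all nodes created in earlier rounds of the epoch.

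Put $\sigma_l=2^{-l}D$. For $0\le l\le K$, maintain a $\sigma_l$-net $\mathcal N_l$ of the pool by greedy insertion, so that $\mathcal N_0=\{z_0\}$. For $l<K$, the *successors* of $a\in\mathcal N_l$ are the points of $\mathcal N_{l+1}$ within distance $3\sigma_l$ of $a$. There is always at least one. The point $a$ holds a distribution $P_{l,a}$ on its successors, initially uniform.

Each agent draws its decision by walking from $z_0$ to $\mathcal N_K$ according to these distributions. Let $F_l^t(a)$ be the expected value of $F^t$ at the end of a walk started at $a\in\mathcal N_l$. With $\eta_l=1/(12KG\sigma_l)$, the update after round $t$ is

$$P_{l,a}(b)\leftarrow\Big(1-\frac1H\Big)\frac{P_{l,a}(b)\,e^{-\eta_lF^t_{l+1}(b)}}{\sum_{b'}P_{l,a}(b')\,e^{-\eta_lF^t_{l+1}(b')}}+\frac1H\,\mathrm{Unif}(b).\tag{9}$$

Here $\mathrm{Unif}$ is uniform on the successors after the new points have been inserted. The first term is zero for new successors.

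**Network.** The agents run $\tau$ copies of this procedure and use copy $t\bmod\tau$ in round $t$. Each agent sends its cost values on the pool and its gradient estimates at the nodes being expanded. The drawn agents also send their sets $W$. By Lemma 1, every agent can carry out (8) and (9) before the same copy is used again. Thus each agent evaluates only its own current cost.

## 3 Main results

In counting operations, a projection onto $\Omega$, or onto the intersection of $\Omega$ with a ball, counts as one operation.

**Theorem 1** *Under Assumptions 1–4, for every $H\ge3$, $T\ge1$ and $i\in\mathcal V$, the algorithm of Section 2.3 satisfies*

$$\mathbb E\{\mathcal R_i^d(T)\}\le C\,n\kappa^2G\,\ln^3H\,\Big(nB(D+\Theta_T)+\frac{DT}H\Big).\tag{10}$$

*It uses $Q\le m\Gamma H^{C\kappa}$ function values per agent and round. The numbers of operations and of transmitted reals per round are at most $H^{C\kappa}$ times a polynomial of absolute degree in $m,n,B,\Gamma$.*

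For $H=T$, the regret is $O((1+\Theta_T)\ln^3T)$, and $\Theta_T$ need not be known. Linear growth in the path length is unavoidable. To see this, give all agents the cost $z^2/2\pm2z$ on $[-1,1]$, with a fresh random sign in each of the first $l$ rounds and no change afterwards. Then $\Theta_T\le2l$, while the expected regret is at least $3nl/2$.

**Theorem 2** *Let Assumptions 1–4 hold with time-invariant costs $\psi_i$, and let $F=\frac1n\sum_i\psi_i$. In each case below, with probability at least $1/2$, the agents find a common $z\in\Omega$ with $F(z)\le\min_\Omega F+\varepsilon$.*

*(a) For $0<\varepsilon\le LD^2/2$, they use at most $m\Gamma(LD^2/\varepsilon)^{C\kappa}$ function values each and $C\kappa nB\ln(LD^2/\varepsilon)$ rounds. The number of operations is at most $(LD^2/\varepsilon)^{C\kappa}$ times a polynomial of absolute degree in $m,n,B,\Gamma$.*

*(b) Suppose also that $\Omega$ has nonempty interior and that, for an integer $s\ge3$, the costs are $C^s$ near $\Omega$ with derivatives of orders $3,\dots,s$ bounded in norm by $M$. Let an oracle return the derivatives of a local cost of orders $0,\dots,s-1$. For $0<\varepsilon\le1$, each agent makes at most*

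$$C_0\,\varepsilon^{-(\lfloor\kappa\rfloor+1)/s}$$

*oracle calls, where $C_0$ depends only on $\beta,L,G,D,M,s$.*

Independent repetitions reduce the failure probability geometrically. Part (b) counts oracle calls only.

**Theorem 3** *Fix $\kappa>1$ and an integer $s\ge2$, and let $k=\lceil\kappa\rceil$. Let $\Omega$ be the unit ball of $\mathbb R^m$ with $m\ge k$, and let $n$ be a multiple of $2k$. There are $c_0,G>0$, depending only on $\kappa$ and $s$, with the following property.*

*Consider time-invariant smooth costs that satisfy Assumptions 3–4 with $\beta=1$ and $L=\kappa$, and whose derivatives of orders $3,\dots,s$ are bounded by $1$. Consider any randomized algorithm, even a centralized one, that queries at most $N\ge1$ points and receives all derivatives of all local costs at each of them.*

*(a) For some such costs, its output satisfies $F(z)-\min_\Omega F\ge c_0N^{-s/k}$ with probability at least $3/4$.*

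*(b) For each $i$ and some such costs, $\mathbb E\{\mathcal R_i^d(T)\}\ge c_0\,nTN^{-s/k}$, although $\Theta_T=0$.*

For non-integer $\kappa$ we have $\lfloor\kappa\rfloor+1=\lceil\kappa\rceil$, so Theorems 2(b) and 3(a) match. Theorem 3(b), with $s=2$ and $N=nQT$, shows that polylogarithmic regret requires $Q\ge T^{\lceil\kappa\rceil/2-1-o(1)}$. It also shows that, for $\kappa>8$, no algorithm with fixed $Q$ attains the rate of [4] under our assumptions.

**Corollary 1** *Let a single learner face costs $f_1,\dots,f_T$, fixed in advance and satisfying Assumptions 2–4, where $T\ge2$. Suppose it may evaluate its past costs. Then it can guarantee*

$$\mathbb E\sum_{t=1}^Tf_t(z(t))-\min_{u\in\Omega}\sum_{t=1}^Tf_t(u)\le CGD\,m^{3/2}\sqrt T$$

*with $\operatorname{poly}(m,\Gamma)\,T^{C\kappa}$ evaluations and operations per round.*

The upper bounds rest on four lemmas, all under Assumptions 2–4. The first describes the curve (6).

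**Lemma 2** *For a local cost $f$ and $x\in\Omega$, the curve $p(\cdot)$ has the following properties.*

*(a) $\|p(\rho)-p(\rho')\|^2\le|\rho-\rho'|$, and $p$ is constant for $\rho\ge(\sqrt{\rho_0}+D)^2$.*

*(b) For each $u\in\Omega$, some point $p$ of the curve satisfies $\langle y-p,u-p\rangle\le0$ and $f(u)\ge f(p)+\frac\beta2\|u-p\|^2$.*

*(c) A $\delta$-separated set of points of the curve in $\mathbb B(x,R)$ has at most $2+4(R+\zeta)^2/\delta^2$ elements.*

*Proof* See the Appendix. □

The next lemma turns the curve into supporting paraboloids with short descriptions.

**Lemma 3** *(a) For each $u\in\Omega$ there is $v\in V_f(x)$ such that*

$$f(u)\ge f(x)+\langle\nabla f(x)-3Lv,\,u-x\rangle+2L\|v\|^2+\tfrac\beta4\|u-x\|^2-43LD\zeta.\tag{11}$$

*(b) The rounding (7) satisfies $\|w-v\|\le4\delta$. If $\mathbb P(J=l)=2^{-l}$, then $\mathbb E w=v$.*

*(c) For every $J\ge1$ and $\delta>0$,*

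$$\sum_{w\in W_f(x;\delta,J)}\exp\big(-5(J+\|w\|^2/\delta^2)\big)\le C.$$

*Proof* See the Appendix. □

It follows that a search tree is small and still comes close to any prescribed global minimizer.

**Lemma 4** *A search tree has at most $H^{C\kappa}$ nodes. Moreover, fix $0\le j\le S$ and $u_0,\dots,u_j\in\Omega$. Suppose that, for each $l<j$, the point $u_l$ minimizes the average of the costs used in stage $l$, and $\|u_{l+1}-u_l\|\le\lambda r_j$. Then, with probability at least $1/2$, some node at depth $j$ lies within $2r_j$ of $u_j$.*

*Proof* See the Appendix. □

The last lemma bounds the price of not knowing which point of the pool is the right one.

**Lemma 5** *Fix an epoch and a realization of its trees. Let $N$ bound the pool size, let $\Theta$ be the path length of the minimizers over the rounds of the epoch, and let $\epsilon_t$ be the distance from $z^*(t)$ to the pool in round $t$. Then*

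$$\sum_t\big(F_0^t(z_0)-\min_\Omega F^t\big)\le CG\Big(\sum_t\epsilon_t+(D+\Theta)K^2\ln(HN)\Big).\tag{12}$$

*Proof* See the Appendix. □

**Proof of Theorem 1** Consider one epoch of one copy, and number its rounds $1,2,\dots$. For $t>S$, let

$$\omega_t=\sum_{l=t-S}^{t-1}\|z^*(l+1)-z^*(l)\|.$$

Let $j\le S$ be the largest index with $\omega_t\le\lambda r_j$, or $j=0$ if there is none. Then $r_j\le D/H+2\omega_t/\lambda$.

Apply Lemma 4, with $u_l=z^*(t-S+l)$, to the $K$ trees started in round $t-S$. With probability at least $1-1/H$, we obtain $\epsilon_t\le2r_j+\omega_t$. Since $\epsilon_t\le D$ always,

$$\mathbb E\epsilon_t\le3D/H+5\omega_t/\lambda .$$

Using $\sum_t\omega_t\le S\Theta$, we get

$$\sum_t\mathbb E\epsilon_t\le SD+3D+5S\Theta/\lambda\le C\kappa^2(D+\Theta)\ln H.$$

An epoch contains at most $HK$ trees, so $N\le H^{C\kappa}$. By (12), the expected regret of the epoch for the averaged costs is at most $C\kappa^2G(D+\Theta)\ln^3H$.

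The $\tau$ copies have at most $\tau+T/H$ epochs in total. By the triangle inequality, the path lengths within each copy add up to at most $\Theta_T$. Summing over the epochs and multiplying by $n$ proves (10).

For the resources, note that $\sqrt{\rho_0}\le(G+L\zeta)/(3L)$. Hence one set $V_f(x)$ involves at most $3\Gamma D^2/\zeta^2$ auxiliary problems. Also $D/\zeta\le C\kappa H^4$ and $\kappa\le H^\kappa$. So each node needs at most $\Gamma H^{C\kappa}$ gradient estimates, and each round expands at most $H^{C\kappa}$ nodes. Only three nets are needed in (7). All nets, and the update (9), take time polynomial in $m$ and the sizes of the sets involved. □

**Proof of Theorem 2** Fix a global minimizer $u$ of $F$.

(a) Grow one tree with $H=\lceil\sqrt{5LD^2/\varepsilon}\,\rceil$. This takes $S\tau$ rounds. With probability at least $1/2$, some node $x$ satisfies $\|x-u\|\le2r_S$. The point $z=\Pi_\Omega(x-\bar g(x)/L)$ minimizes $\langle\bar g(x),\cdot-x\rangle+\frac L2\|\cdot-x\|^2$ on $\Omega$. By smoothness and (5),

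$$\begin{aligned}F(z)&\le F(x)+\langle\nabla F(x),u-x\rangle+\tfrac L2\|u-x\|^2+LD\zeta\\&\le F(u)+L\|u-x\|^2+LD\zeta\le F(u)+5Lr_S^2\le F(u)+\varepsilon.\end{aligned}$$

The agents take this step from every node and return the best point. The resources are counted as in Theorem 1.

(b) Here $O(\cdot)$ hides dependence on $\beta,L,G,D,M,s$ only. Put

$$k=\lfloor\kappa\rfloor+1,\qquad 2\nu=\beta-\frac{L+\beta}{k+1}>0,\qquad r=\frac\nu M.$$

Grow one tree with exact gradients and $H=\max\{3,\lceil2D/r\rceil\}$. It has $O(1)$ nodes and costs $O(1)$ calls. With probability at least $1/2$, one node is within $r$ of $u$. Apply the following procedure at every node $x$.

At an interior point of $\Omega$, Assumption 3 gives $d^{\mathrm T}\nabla^2\psi_i\,d\ge\beta\|d\|^2$ for all $d\perp\nabla\psi_i$. So at most one eigenvalue of $\nabla^2\psi_i$ is below $\beta$. By continuity this holds on all of $\Omega$. Thus, for a unit eigenvector $\xi_i$,

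$$\nabla^2\psi_i(x)\succeq\beta I-(L+\beta)\xi_i\xi_i^{\mathrm T}.$$

The matrix $\Xi=\frac1n\sum_i\xi_i\xi_i^{\mathrm T}$ has trace one. If $U$ projects onto its $\min\{k,m\}$ leading eigenvectors, then $\Xi\preceq U+I/(k+1)$. Therefore $\nabla^2F(x)+2LU\succeq2\nu I$.

Consequently, for each $a$ in the range of $U$, the function

$$F_a(z)=F(z)+L\|U(z-x)-a\|^2$$

is $\nu$-strongly convex and $3L$-smooth on $\Omega\cap\mathbb B(x,r)$. Its minimizer $z(a)$ on this set is $(2L/\nu)$-Lipschitz in $a$. If $\|x-u\|\le r$, then $z(U(u-x))=u$.

For $h\le1$, cover the cube of half-side $r$ in the range of $U$ by a grid of mesh $h$. Order its $O(h^{-k})$ points so that consecutive ones are neighbors. Compute each $z(a)$ to within $h$ by projected gradient descent, starting from the previous approximation. The first point costs $O(1+\ln(1/h))$ calls, and each later point costs $O(1)$.

If $\|x-u\|\le r$, one of these approximations lies within $R=h(1+2L\sqrt k/\nu)$ of $u$. At every approximation $\tilde z$, minimize the Taylor polynomial of $F$ of degree $s-1$ over $\Omega\cap\mathbb B(\tilde z,R)$. Return the candidate with the least value of $F$. Its error is at most $2MR^s/s!$, so a suitable $h$ of order $\varepsilon^{1/s}$ completes the proof. □

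**Proof of Theorem 3** Since $1\le k-1<\kappa$, we can choose $\gamma\in(0,1)$ with $(k-1)(1+2\gamma)+\gamma\le\kappa$. Put

$$\beta'=1+2\gamma,\qquad\theta=\sqrt{\gamma/(k\beta')},\qquad A=3\kappa/\theta.$$

Let $b$ be any smooth function with $\|\nabla b\|\le\gamma$ and $\|\nabla^2b\|\le\gamma$. Give each of the following $2k$ costs to $n/(2k)$ agents:

$$f_{l,\pm}(z)=\pm A[z]_l+\frac{\beta'}2\|z\|^2-\frac{k\beta'}2[z]_l^2+b(z),\qquad l=1,\dots,k.\tag{13}$$

Their Hessians have norm at most $\kappa$, and $\|\nabla f_{l,\pm}\mp A\mathbf e_l\|\le\kappa$ on $\Omega$. So Assumption 4 holds with $G=A+\kappa$.

To check Assumption 3 for $f=f_{l,\pm}$, let $d=u-p$ and suppose $\langle\nabla f(p),d\rangle\ge0$. If $|[d]_l|\le\theta\|d\|$, then

$$\langle\nabla f(u),d\rangle\ge(\beta'-k\beta'\theta^2-\gamma)\|d\|^2=\|d\|^2.$$

Otherwise $A|[d]_l|>3\kappa\|d\|$, and the hypothesis forces $\pm[d]_l>0$. Then $\langle\nabla f(u),d\rangle\ge2\kappa\|d\|\ge\|d\|^2$, because $\|d\|\le2$.

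The average of the costs is

$$F(z)=\frac{\beta'}2\sum_{l>k}[z]_l^2+b(z).$$

We now use the hidden-bump argument of [8]. Choose $8N$ disjoint balls of radius $h=c_kN^{-1/k}\le1$, with centers in $\Omega\cap\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$, where $c_k>0$ depends only on $k$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. For a uniformly random center $a$, take

$$b(z)=-\eta h^s\chi(\|z-a\|^2/h^2).$$

For small $\eta>0$, depending only on $\kappa$ and $s$, the derivatives of $b$ of orders $1,\dots,s$ have norm at most $\gamma$. We have $\min_\Omega F=-\eta h^s$, while $F\ge0$ outside the chosen ball.

Fix the algorithm's random seed and run it with $b=0$. Its queries, together with any one output or decision, meet at most $N+1\le2N$ balls. With probability at least $3/4$, the chosen ball is none of these. In that case the true run is identical, and that output or decision has error at least $\eta h^s$. Averaging over the seed, summing over the rounds for (b), and fixing the worst center proves both claims. □

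**Proof of Corollary 1** We use [7, Theorem 1]. Suppose an oracle minimizes $\sum_{l<t}f_l-\langle\xi,\cdot\rangle$ over $\Omega$ up to error $\alpha+\alpha'\|\xi\|_1$ for any given $\xi$. Then following the perturbed leader, with independent exponential coordinates of rate $\eta$ in $\xi$, has expected average regret

$$O\Big(\eta m^2DG^2+\frac{m(\alpha'T+D)}{\eta T}+\alpha+\alpha'mG\Big).$$

The first round costs at most $GD$. For $t\ge2$, treat the past costs as agents and add $-\xi/(t-1)$ to $\bar g$ in (8). Lemma 4 still holds for the perturbed average, because a linear term changes neither its smoothness nor the quantity $\Delta$ in the proof of that lemma.

Take the best node of $\lceil\log_2T\rceil$ trees with $H=T^2$. With probability at least $1-1/T$, this is an oracle answer with $\alpha=2GD/T$ and $\alpha'=2D/T^2$. Failures add at most $GD$ to the total expected regret. Finally, choose $\eta=1/(G\sqrt{mT})$. □

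## 4 An example

We give an analytic example. Six agents work on the unit ball of $\mathbb R^3$ with the costs

$$\pm45[z]_l+0.6\|z\|^2-1.8[z]_l^2+b^t(z),\qquad l=1,2,3,$$

where $\|\nabla b^t\|\le0.1$ and $\|\nabla^2b^t\|\le0.1$. This is (13) with $k=3$ and $\gamma=0.1$. Every local cost therefore satisfies Assumptions 3–4 with $\beta=1$ and $L=2.5$.

The sum is $6b^t$, which is an arbitrary smooth function up to scale. For instance,

$$b^t(z)=0.001\sum_{l=1}^3\big(\cos(10[z]_l)+[z]_l\big)$$

has a strict local minimizer at each of the eight points with coordinates $(\pm\pi-\arcsin0.1)/10$. Their values are not all equal, so the sum is not pseudoconvex and the results of [3, 4] do not apply.

Thus $\kappa=2.5$ already allows the full difficulty of global optimization in three variables. For costs with bounded third derivatives, Theorem 2(b) shows that no increase in the dimension or the number of agents can produce the query complexity of a fourth variable.

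## 5 Conclusions

Strong pseudoconvexity of smooth local costs is enough for global online distributed optimization, with no assumption on their sum. For a fixed condition number, polynomial work per round gives dynamic regret linear in the path length, up to logarithms. The degree of the polynomial must grow linearly in $\kappa$. With three or more bounded derivatives and non-integer $\kappa$, the worst-case query complexity is that of an unstructured problem in $\lceil\kappa\rceil$ variables.

The absolute constant in our exponent is large, so the algorithm establishes a complexity bound and is not yet a practical method. The exact exponent remains open for integer $\kappa$ and for costs with only Lipschitz gradients. Noisy function values and limited message sizes are not treated here.

## Appendix

### Proof of Lemma 2

Let $z_f$ minimize $f$ on $\Omega$, and put $\rho_1=\|z_f-y\|^2\le(\sqrt{\rho_0}+D)^2$. For $\rho\ge\rho_1$ we have $p(\rho)=z_f$, so it suffices to consider $\rho\in[\rho_0,\rho_1]$. There $\|p(\rho)-y\|^2=\rho$. Otherwise $p(\rho)$ would be a local minimizer on $\Omega$, hence equal to $z_f$ by (2), and this would give $\rho_1<\rho$. By uniqueness of minimizers, $f(p(\rho))$ is strictly decreasing on this interval.

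(a) The convex set $\{z\in\Omega:f(z)\le f(p(\rho))\}$ meets the ball in (6) only at $p(\rho)$. So $p(\rho)$ is the projection of $y$ onto this set. For $\rho'>\rho$, the set contains $p(\rho')$. The projection inequality gives $\|p(\rho')-p(\rho)\|^2\le\rho'-\rho$.

(b) The function $\rho\mapsto\langle y-p(\rho),u-p(\rho)\rangle$ is continuous. It is nonpositive at $\rho_0$, since $p(\rho_0)=\Pi_\Omega(y)$. Let $\hat\rho$ be the last point of $[\rho_0,\rho_1]$ where it is nonpositive, and let $p=p(\hat\rho)$. By (2), it suffices to show that $\langle\nabla f(p),u-p\rangle\ge0$.

If $\hat\rho=\rho_1$, this is the optimality condition for $z_f$. Otherwise, for every $\rho\in(\hat\rho,\rho_1]$, a short step from $p(\rho)$ toward $u$ reduces the distance to $y$ and so stays feasible in (6). Hence $\langle\nabla f(p(\rho)),u-p(\rho)\rangle\ge0$. Now let $\rho\downarrow\hat\rho$.

(c) Put $q(z)=\frac{3L}2\|z-y\|^2$ and $\varphi=q+f$. The function $\varphi$ is $2L$-strongly convex and $4L$-smooth. Its minimizer $\bar p$ on $\Omega$ minimizes $f$ subject to $q\le q(\bar p)$. Thus $\bar p=p(\bar\rho)$ for some $\bar\rho\in[\rho_0,\rho_1]$, and it divides the curve into two arcs.

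Let $p=p(\rho)$ and $p'=p(\rho')$ be distinct, with $\rho$ between $\bar\rho$ and $\rho'$. We claim that

$$\varphi(p')\ge\varphi(p)+L\|p'-p\|^2.\tag{14}$$

For $p=\bar p$, this is strong convexity. Otherwise define

$$a(z)=\langle\nabla q(p),z-p\rangle,\qquad b(z)=\langle\nabla f(p),z-p\rangle.$$

By the optimality of $p$ in (6), no $z\in\Omega$ makes both quantities negative. Separating the convex set $\{(a(z),b(z)):z\in\Omega\}$ from the open negative quadrant gives $\theta_1,\theta_2\ge0$, not both zero, with $\theta_1a+\theta_2b\ge0$ on $\Omega$. Also $(a+b)(\bar p)<0$, by convexity of $\varphi$.

Suppose that $\bar\rho<\rho<\rho'$. Then $a(\bar p)<0$ by convexity of $q$, and $b(p')<0$ by (2). Evaluating

$$\theta_2(a+b)+(\theta_1-\theta_2)a\ge0$$

at $\bar p$ shows that $\theta_1<\theta_2$. The same inequality can be written as

$$\theta_1(a+b)+(\theta_2-\theta_1)b\ge0,$$

and evaluating it at $p'$ shows that $(a+b)(p')>0$.

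If $\rho'<\rho<\bar\rho$, then $b(\bar p)<0$ and $a(p')<0$, and the same argument applies with $a$ and $b$ exchanged. In both cases $\langle\nabla\varphi(p),p'-p\rangle>0$, and (14) follows from strong convexity.

By (5), $\|\nabla\varphi(x)\|=\|\nabla f(x)-\hat g_f(x)\|\le L\zeta$. So every $p\in\Omega\cap\mathbb B(x,R)$ satisfies

$$\varphi(p)-\varphi(\bar p)\le L\zeta R+2LR^2+L\zeta^2/4\le2L(R+\zeta)^2.$$

By (14), each arc contains at most $1+2(R+\zeta)^2/\delta^2$ points of a $\delta$-separated set in this ball. □

### Proof of Lemma 3

We first check the accuracy of the auxiliary solutions, using the contraction argument of [19]. Let $X$ be the feasible set in (6) and $p$ its solution. For $z\in X$, let $z^+=\Pi_X(z-\alpha\nabla f(z))$ with $\alpha=\beta/L^2$. Assumption 3 gives $\langle\nabla f(z^+),z^+-p\rangle\ge\beta\|z^+-p\|^2$. Together with the projection inequality, this yields

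$$\begin{aligned}\|z^+-p\|^2&\le\|z-p\|^2-\|z^+-z\|^2-2\alpha\beta\|z^+-p\|^2+2\alpha L\|z^+-z\|\|z^+-p\|\\&\le\|z-p\|^2-\kappa^{-2}\|z^+-p\|^2.\end{aligned}$$

So an exact step multiplies the distance to $p$ by at most $1-1/(4\kappa^2)$. The errors in (5) accumulate to at most $4\kappa^2\alpha\beta\zeta/8=\zeta/2$. Each computed point is therefore within $\zeta$ of its target.

By Lemma 2(a), every point of the curve is within $6\zeta$ of $x+V_f(x)$. Conversely, every point of $x+V_f(x)$ lies in $\Omega$ and is within $\zeta$ of the curve.

(a) Take $p$ from Lemma 2(b), and write $v_0=p-x$ and $d=u-x$. Since $3L(y-p)=\hat g_f(x)-3Lv_0$, we have

$$\langle\nabla f(x)-3Lv_0,\,d-v_0\rangle\le LD\zeta.$$

Combining this with smoothness and Lemma 2(b),

$$\begin{aligned}f(u)&\ge f(x)+\langle\nabla f(x),v_0\rangle-\tfrac L2\|v_0\|^2+\tfrac\beta2\|d-v_0\|^2\\&\ge f(x)+\langle\nabla f(x)-3Lv_0,d\rangle+2L\|v_0\|^2+\tfrac\beta4\|d\|^2-LD\zeta.\end{aligned}$$

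Here we used $\|d-v_0\|^2\ge\frac12\|d\|^2-\|v_0\|^2$ and $\beta\le L$. Replacing $v_0$ by some $v\in V_f(x)$ within distance $6\zeta$ changes the right side by at most $(18+24)LD\zeta$. This proves (11).

(b) We have $\|\pi_l(v)-v\|\le2^{-l}\delta$, so $\|w-v\|\le\delta+3\delta$. The expectation of (7) telescopes to $\lim_l\pi_l(v)=v$.

(c) Consider a $\delta'$-separated subset of $V_f(x)\cap\mathbb B(0,R)$. It is $\delta''$-separated for $\delta''=\max\{\delta',4\zeta\}$. Translating it by $x$ and moving its points to the curve leaves it $(\delta''/2)$-separated. By Lemma 2(c), its size is at most

$$2+16(R+2\zeta)^2/\delta''^2\le32(1+R^2/\delta'^2).\tag{15}$$

If $\|w\|\le R$, the three net points in (7) have norm at most $R+5\delta$. Each belongs to a fixed $2^{-J}\delta$-separated subset of $V_f(x)$. By (15), at most $C\,64^J(1+R^2/\delta^2)^3$ vectors $w$ have norm at most $R$. Summing over the shells $l-1\le\|w\|^2/\delta^2<l$ bounds the sum in (c) by

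$$C\,(64e^{-5})^J\sum_{l\ge1}(1+l)^3e^{-5(l-1)}\le C.\qquad\square$$

### Proof of Lemma 4

By Lemma 3(c), the sum of $e^{-5c}$ over the nodes $(x,c)$ at depth $l$ is at most $C^l$. Each retained node contributes at least $e^{-4000S}$. So the tree has at most $(S+1)C^Se^{4000S}\le H^{C\kappa}$ nodes.

For the second claim, ignore the discarding rule and follow one path $x_0=z_0,x_1,\dots,x_j$, defined as follows. At stage $l$, write $x=x_l$, $u=u_l$ and $d=u-x$, and let $F$ be the average of the current costs. For each agent $i$, choose $v_i\in V_{f_i}(x)$ satisfying (11). Move to the child $x^+=x_{l+1}$ given by the rounding $w=w_l$ of $v_I$.

Condition on the earlier stages, and put

$$\Delta=F(u)-F(x)-\langle\nabla F(x),d\rangle.$$

By Lemma 3(b), $\mathbb Ew=\mathbb Ev_I$ and $\mathbb E\|w\|^2\le\mathbb E\|v_I\|^2+16\delta_l^2$. Averaging (11) over the agents therefore gives

$$\Delta+3L\,\mathbb E\langle w,d\rangle\ge2L\,\mathbb E\|w\|^2-32L\delta_l^2+\tfrac\beta4\|d\|^2-43LD\zeta.\tag{16}$$

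Let $h=x^+-x$. Since $u$ is a global minimizer,

$$F(u)\le F(x^+)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac L2\|h\|^2.$$

Using this, (5), and the projection inequality for (8), we obtain

$$\begin{aligned}3L\big(\|d\|^2-\|x^+-u\|^2\big)&\ge\langle\bar g(x)-3Lw,\,h-d\rangle+3L\|h\|^2\\&\ge\Delta+3L\langle w,d\rangle-3L\langle w,h\rangle+\tfrac52L\|h\|^2-LD\zeta\\&\ge\Delta+3L\langle w,d\rangle-L\|w\|^2-LD\zeta.\end{aligned}$$

Now take total expectations, and apply (16) and (4). With $d_l^2=\mathbb E\|x_l-u_l\|^2$, this gives

$$\mathbb E\|x_{l+1}-u_l\|^2+\tfrac13\mathbb E\|w_l\|^2\le(1-8\lambda)d_l^2+2\lambda r_l^2.\tag{17}$$

We have $d_0\le r_0$. If $d_l\le r_l$, then (17) gives $(\mathbb E\|x_{l+1}-u_l\|^2)^{1/2}\le(1-3\lambda)r_l$. Since $\|u_{l+1}-u_l\|\le\lambda r_l$, Minkowski's inequality yields both

$$d_{l+1}\le r_{l+1}\qquad\text{and}\qquad d_{l+1}^2\le\mathbb E\|x_{l+1}-u_l\|^2+2\lambda r_l^2.$$

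By induction, $d_l\le r_l$ for all $l\le j$. Substituting the second bound into (17) and dividing by $r_{l+1}^2$ gives

$$\frac{d_{l+1}^2}{r_{l+1}^2}+\frac{\mathbb E\|w_l\|^2}{3r_l^2}\le\frac{d_l^2}{r_l^2}+5\lambda.$$

Sum over $l<j$ and use $\lambda S\ge1$:

$$\sum_{l<j}\frac{\mathbb E\|w_l\|^2}{\delta_l^2}\le\frac{33}\lambda(1+5\lambda S)\le198S.$$

Since $\mathbb EJ=2$, the final counter has mean at most $200S$. Counters increase along the path, so by Markov's inequality the path is discarded with probability at most $1/4$. Also $\mathbb P(\|x_j-u_j\|>2r_j)\le1/4$. A union bound completes the proof. □

### Proof of Lemma 5

Write $\ell_l^t(a)=F_l^t(a)-\min_\Omega F^t\ge0$. A walk from $a\in\mathcal N_l$ ends within $6\sigma_l$ of $a$. So the values $\ell_{l+1}^t(b)$ of the successors of $a$ lie in an interval of length $12G\sigma_l$.

Subtract their minimum, which is nonnegative, and call the results $y_t(b)$. This does not change (9), and $0\le\eta_ly_t(b)\le1/K$. Let $\bar y_t$ be the mean of $y_t$ under $P_{l,a}$. Since $e^{-\xi}\le1-\xi/(1+1/K)$ for $0\le\xi\le1/K$, update (9) multiplies $P_{l,a}(b)$ by at least

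$$\Big(1-\frac1H\Big)\exp\Big(\frac{\eta_l\bar y_t}{1+1/K}-\eta_ly_t(b)\Big).$$

The probability of a successor always lies in $[1/(HN),1]$. Put $\Lambda=\ln(HN)+2$. Telescope, and add back the subtracted minima. On any interval $\mathcal I$ of rounds in which $b$ is a successor of $a$, we obtain

$$\sum_{t\in\mathcal I}\ell_l^t(a)\le\Big(1+\frac1K\Big)\Big(\sum_{t\in\mathcal I}\ell_{l+1}^t(b)+12KG\sigma_l\Lambda\Big).\tag{18}$$

Next define a comparison sequence in the pool. Start with $o_1=z_0$. Keep $o_t=o_{t-1}$ if $\|o_{t-1}-z^*(t)\|\le2\epsilon_t$, and otherwise move to a pool point nearest to $z^*(t)$. The length of each move is at most three times the decrease it causes in the distance to $z^*(t)$. These decreases total at most $D+\Theta$. So the sequence has path length $\Theta'\le3(D+\Theta)$, and $\|o_t-z^*(t)\|\le2\epsilon_t$ for all $t$.

For each $l$, choose $a_l(1)\in\mathcal N_l$ within $\sigma_l$ of $o_1$. Keep it until its distance to $o_t$ exceeds $2\sigma_l$. Then replace it by a net point within $\sigma_l$ of $o_t$, and continue in the same way. There are at most $\Theta'/\sigma_l$ replacements.

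The point $a_{l+1}(t)$ is always a successor of $a_l(t)$, and the epoch splits into at most $1+3\Theta'/\sigma_l$ intervals on which this pair is constant. By (18),

$$\sum_t\ell_l^t(a_l(t))\le\Big(1+\frac1K\Big)\Big(\sum_t\ell_{l+1}^t(a_{l+1}(t))+12KG(D+3\Theta')\Lambda\Big).$$

At the last level, $\ell_K^t(a_K(t))\le2G\epsilon_t+2GD/H$. Iterating over $l=0,\dots,K-1$ and using $(1+1/K)^K\le e$ proves (12). □
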